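# Threshold-induced replica symmetry breaking in the Ising perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal error rate of a perceptron with ±1 weights on random patterns is usually computed from the frozen one-step replica symmetry breaking (RSB) solution. For unbiased binary or Gaussian inputs, we prove that this solution can fail when the threshold is learned, even at zero stability, and that no fixed number of RSB steps repairs it. For every $k$, the $k$-step error rate is strictly too small once the outputs are sufficiently biased, at explicit loads above capacity. We find the true error rate in this limit to second order. We also give a necessary and sufficient scalar criterion for a replica symmetric or frozen one-step saddlepoint to be exact. It shows that the one-step solution is exact at sufficiently large load for every fixed stability and bias. It also shows that, for unbiased outputs and small stability, the threshold-induced transition of West and Saad is of second order with exponent $\frac12$.

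## 1. Introduction

Gardner and Derrida [1] asked how many errors a perceptron must make when it is loaded beyond its capacity. For spherical weights, replica theory requires infinitely many RSB steps [2]. For Ising weights, Krauth and Mézard [3] proposed a much simpler answer: the replica symmetric (RS) solution holds down to the temperature at which its entropy vanishes, and the system then freezes. Fontanari and Meir [4] found this solution to be locally stable.

West and Saad [5] extended the calculation to a learned threshold and biased outputs, as needed for the analysis of constructive algorithms. They found a phase transition at which the threshold leaves zero. They also found that, without a threshold, the overlap does not vanish at infinite load, contrary to a qualitative argument in [6]. They left open whether one RSB step is exact for the Ising perceptron.

Rigorous work has established the RS formula at small load [7, 8]. The capacity at zero stability was obtained in [9, 10] under numerical conditions, whose verification is reported in [11]. A Parisi-type formula for the free energy at every load has recently been proved [12]; see also [13, 14]. That formula is an infimum over all overlap distributions, and does not say how many steps are needed. For a different, non-monotone constraint, further RSB was predicted in [15].

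We show that the answer depends on the threshold. Let a small fraction $f$ of the outputs be positive, take zero stability, and take the load $c/[\pi f\log(1/f)]$ with $c>1$. Without a threshold, the one-step solution is exact. With a learned threshold, the number of steps needed tends to infinity as $f\to0$. The threshold moves far enough to classify almost all negative patterns, and the perceptron must then choose which positive patterns to store. This choice is a spin glass of Sherrington–Kirkpatrick type whose spins are the patterns. If $f$ is held fixed and the load is increased further, the one-step solution eventually becomes exact.

Section 2 defines the model and states the results. Section 3 treats strong output bias. Section 4 proves the criterion for exactness and applies it to large loads and to the phase transition. Section 5 contains concluding remarks.

## 2. The Ising perceptron and its replica formulas

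### 2.1. The model

There are $M=\lfloor\alpha N\rfloor$ inputs $\xi^j\in\mathbb R^N$ with independent entries, either all uniform on $\pm1$ or all standard Gaussian. The outputs $\zeta^j=\pm1$ are independent of each other and of the inputs, with $\mathbb P(\zeta=1)=f\in(0,\frac12]$. Let $A$ have rows $\zeta^j\xi^j/\sqrt N$. For weights $\sigma\in\{\pm1\}^N$, threshold $\theta$ and stability $\kappa\ge0$, the number of errors is

$$E(\sigma)=\sum_jV\big((A\sigma)_j,\zeta^j\big),\qquad V(h,\zeta)=\mathbf 1\{h<\kappa+\zeta\theta\}.\tag{1}$$

We write $\epsilon(\theta)$, $\epsilon$ and $F(\beta)$ for arbitrary limit points, as $N\to\infty$, of the expectations of

$$\frac1M\min_\sigma E,\qquad \frac1M\min_{\sigma,\theta}E,\qquad \frac1N\log\sum_\sigma e^{-\beta E(\sigma)}.$$

By bounded differences, a fixed deviation of any of these quantities from its mean has probability exponentially small in $N$. The limit $N\to\infty$ is always taken first.

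A *general cost* is any bounded $V(h,\zeta)$ that is almost everywhere continuous in $h$. We use $Z$ for a standard Gaussian variable, with law $\mathcal N$, density $\varphi$ and upper tail $H$. Brownian motion is denoted by $B$, and relative entropy by $D(\cdot\|\cdot)$.

It suffices to treat Gaussian inputs. For smooth $V$, Lindeberg replacement changes the free energy by $O(N^{-1/2})$. A general cost lies between two smooth costs that are close in $L^1(\mathcal N)$. Changing the cost one pattern at a time shows that their Gaussian free energies are close. Minimal errors follow by letting $\beta\to\infty$.

### 2.2. The $k$-step ansatz

Consider an overlap distribution with atoms $q_1\le\dots\le q_k$ in $[0,1]$ and cumulative masses $0=x_0<x_1<\dots<x_k=1$. Put $q_0=0$ and $q_{k+1}=1$, so that the distribution function $x(t)$ equals $x_i$ on $[q_i,q_{i+1})$. Given $0=h_0\le\dots\le h_{k+1}$ and a function $U$, set $U_{k+1}=U$ and

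$$U_i(y)=\frac1{x_i}\log\mathbb E\exp\Big[x_iU_{i+1}\big(y+\sqrt{h_{i+1}-h_i}\,Z\big)\Big],\qquad \mathcal T_x[U;h]=U_0(0).$$

The step with $x_0=0$ is a plain expectation. The replica functional is

$$\mathcal F(\beta,x)=\mathcal S(x)+\alpha\,\mathbb E_\zeta\mathcal T_x[-\beta V(\cdot,\zeta);q],$$

$$\mathcal S(x)=\sup_h\Big\{\mathcal T_x[\log2\cosh;h]-\frac{h_{k+1}}2+\frac12\sum_{i=1}^k(x_i-x_{i-1})h_iq_i\Big\}.\tag{2}$$

In the supremum, atoms may be split into repeated values. We use three known facts.

**(A)** If the cost does not depend on $\zeta$, then $F(\beta)=\inf_x\mathcal F(\beta,x)$ [12]. For label-dependent costs, $F(\beta)\le\mathcal F(\beta,x)$ for every $x$ with rational masses. This is [13, theorem 2.1 and appendix G] for Lipschitz costs, and extends to general costs by monotone approximation.

**(B)** The expression in braces in (2) is concave in the field path $h$. If $h$ is stationary for the given $q_i$, it attains the supremum [16, 12].

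**(C)** If $h_i=h(q_i)$ for an absolutely continuous nondecreasing $h$ with $h(0)=0$, then

$$\mathcal T_x[U;h]=\sup_v\mathbb E\Big[U\Big(\int_0^1\sqrt{h'}\,dB+\int_0^1v\,dh\Big)-\int_0^1\frac{v^2}{2x}\,dh\Big].$$

The supremum is over adapted controls that vanish where $x=0$ [17].

The $k$-step error rates are

$$\epsilon_k(\theta)=-\frac1\alpha\inf_{\beta>0}\ \inf_{x\text{ with at most }k\text{ atoms}}\frac{\mathcal F(\beta,x)}\beta,\qquad \epsilon_k=\inf_\theta\epsilon_k(\theta).$$

Optimizing over $\beta$ supplies the frozen step at overlap 1. An ordinary $k$-step ansatz at zero temperature predicts an error rate of at most $\epsilon_{k+1}$, so the counting convention does not affect our conclusions.

For a single atom $q<1$, put $\Delta=1-q$ and define $r$ by $q=\mathbb E\tanh^2(\sqrt rZ)$. By (B), the functional becomes

$$\begin{gathered}\mathrm{RS}(q,\beta)=S(q)+\alpha\,\mathbb E\log\mathbb E_{Z'}e^{-\beta V(\sqrt qZ+\sqrt\Delta Z',\zeta)},\\ S(q)=\mathbb E\log2\cosh(\sqrt rZ)-r\Delta/2.\end{gathered}\tag{3}$$

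Thus $\epsilon_1$ is the frozen one-step solution, equation (33) of [5], and (A) gives $\epsilon(\theta)\ge\epsilon_1(\theta)$.

This bound also holds after minimizing over any compact set of thresholds. Indeed, moving $\theta$ to a grid point within distance $\delta$, while lowering $\kappa$ by $\delta$, cannot increase $E$; and $\epsilon_1(\theta)$ is lower semicontinuous in $(\theta,\kappa)$. For large $|\theta|$, at most $\|A\|^2N/\theta^2$ patterns with $\zeta\theta>0$ are stored. Consequently

$$\epsilon\ge\min(\epsilon_1,f).\tag{4}$$

### 2.3. Results

Let $p(t)=\sin(\pi t/2)$. For $a\in\mathbb R$ and a nondecreasing function $\gamma\ge0$ on $[0,1)$, define

$$\psi_s(a,\gamma)=\sup_{0\le b\le1}\mathbb E\Big[\Big(a+B_s+\int_0^s\gamma\,(b-\tfrac12)\,dt\Big)_+-\frac12\int_0^s\gamma b^2\,dt\Big],$$

$$\mathcal P(a,\gamma)=c\,\psi_1(a,\gamma)-a+\frac12\int_0^1\gamma\,(1-p)\,dt,\tag{5}$$

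where $b$ is adapted. Let $P(c)$ be the infimum of $\mathcal P$ over $a$ and bounded $\gamma$. Step functions give the same infimum, because $\mathcal P$ is Lipschitz in $\gamma\in L^1$. The controls $b\equiv0$ and $b\equiv1$ show that $P(c)\ge0$ for $c>1$.

**Theorem 1.** *Fix $\kappa\ge0$ and $c>1$. Put $K=2\kappa+\sqrt{2\log(1/f)}$ and $\alpha=2c/(\pi fK^2)$. As $f\to0$,*

$$\frac\epsilon f=1-\frac1c-\frac{2P(c)+o(1)}{cK}.\tag{6}$$

*For every $k$ there is $\delta_k>0$ such that $\epsilon-\epsilon_k\ge\delta_kf/K$ for all sufficiently small $f$.*

The proof of the last assertion does not use (A) or (B).

The criterion for exactness compares two scalar functions. Fix $q$ and $\beta$. For a *type* $\omega=(h,\zeta)$, with $h=\sqrt qZ$, define the probability measure

$$\nu_\omega(d\xi)\propto e^{-\beta V(h+\sqrt\Delta\xi,\zeta)}\mathcal N(d\xi),$$

and let $\mu(\omega)$ be its mean. For $0\le\lambda\le1$, put

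$$\Phi(\lambda)=\mathbb E_\omega D\Big(\operatorname{Law}\big(\sqrt\lambda(\xi-\mu)+\sqrt{1-\lambda}Z'\big)\,\Big\|\,\mathcal N\Big),\qquad\xi\sim\nu_\omega.$$

Next, take one spin $\sigma$ with known mean $\tanh(\sqrt rZ)$. Let $I(t)$ be the mutual information between $\sigma$ and $t\sigma+B_t$, given $Z$. Write $I_\infty=I(\infty)$ and

$$J(\lambda)=\sup_{t\ge0}\big[I(t)-\tfrac12t\Delta(1-\lambda)\big].$$

Both functions are continuous, and $J$ increases from $0$ to $I_\infty$. We have $S'=r/2$ and $S=I_\infty+r\Delta/2$. The saddlepoint equation $\partial_q\mathrm{RS}=0$ is $r\Delta=\alpha\mathbb E\mu^2$. At a saddlepoint,

$$\mathrm{RS}=s-\beta e,\qquad s=I_\infty-\alpha\Phi(1),\qquad e=\alpha\,\mathbb E\!\int V(h+\sqrt\Delta\xi,\zeta)\,\nu_\omega(d\xi).\tag{7}$$

Here $s=\mathrm{RS}-\beta\,\partial_\beta\mathrm{RS}$ is the entropy and $e$ is the energy.

**Theorem 2.** *Take a general cost and $0<\beta<\infty$, and let $q\in[0,1)$ solve the saddlepoint equation. Then $F(\beta)=\mathrm{RS}(q,\beta)$ if and only if*

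$$\alpha\Phi(\lambda)\le J(\lambda)\qquad\text{for all }\lambda\in[0,1].\tag{8}$$

*If $s=0$, then (8) is also necessary and sufficient for $N^{-1}\min_\sigma E\to e$ in probability.*

For the last two results we return to the cost (1). Let $q_*$ be the minimizer of $S(q)\arccos q$. We show below that it is unique and positive; numerically $q_*\approx0.511$ [5].

**Theorem 3.** *(a) There are $\kappa_0,\alpha_0>0$ such that $\epsilon(\theta)=\epsilon_1(\theta)$ whenever $\kappa,|\theta|\le\kappa_0$ and $\alpha\ge\alpha_0$, for every $f$. The overlap of the exact saddlepoint tends to $q_*$ as $\alpha\to\infty$ and $\kappa,\theta\to0$.*

*(b) For fixed $\kappa\ge0$ and $f$, we have $\epsilon=\epsilon_1$ for all sufficiently large $\alpha$. If $(\kappa,f)\ne(0,\frac12)$, then as $\alpha\to\infty$,*

$$\alpha(f-\epsilon)\sim\frac{\log2}{2\kappa\sqrt{2\log\alpha}+\log[(1-f)/f]}.\tag{9}$$

**Theorem 4.** *Let $f=\frac12$, and define $\tau_p>0$ by*

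$$\tau_p^2=\frac{2S(q_*)(1-q_*)}{(1+q_*)\arccos q_*}.$$

*There is $d>0$ such that the following holds for all sufficiently small $\kappa>0$ and all loads with $|\kappa\sqrt\alpha-\tau_p|<d$. We have $\epsilon=\epsilon_1$, and the absolute values of the optimal thresholds converge in probability to a number $\theta_*(\alpha)$. There is a load $\alpha_p(\kappa)$, with $\kappa^2\alpha_p\to\tau_p^2$ as $\kappa\to0$, such that $\theta_*=0$ for $\alpha\le\alpha_p$ and $\theta_*>0$ for $\alpha>\alpha_p$. Moreover, $\theta_*\sim C_\kappa(\alpha-\alpha_p)^{1/2}$ as $\alpha\downarrow\alpha_p$, with $C_\kappa>0$.*

## 3. Strong output bias

We first reduce theorem 1 to a problem with one class of patterns and large stability. We then bound the true optimum from above and the replica functional from below, both in terms of (5). Finally, we show that no step function minimizes (5).

### 3.1. Reduction to large stability

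Consider a single class with cost $-\mathbf 1\{h\ge K\}$ and load $\alpha'=2c_K/(\pi K^2)$, where $c_K\to c>1$ as $K\to\infty$. Let $g$ be the limiting maximal number of stored patterns per weight. Let $g_k$ be the infimum of $\mathcal F/\beta$ over $\beta$ and over distributions with at most $k$ atoms. Write

$$g=\frac2{\pi K^2}\Big(1+\frac{2y}K\Big),\qquad g_k=\frac2{\pi K^2}\Big(1+\frac{2y_k}K\Big).$$

**Proposition 5.** *As $K\to\infty$, we have $y\to P(c)$ and $\liminf y_k>P(c)$ for every fixed $k$.*

*Proof of theorem 1.* The gain $\alpha(f-\epsilon)$ is the number of stored positive patterns minus the number of errors on negative patterns, per weight. Put $\theta_\pm=K-\kappa\pm K^{-1/2}$. Gaussian tail estimates give

$$\alpha H(\theta_+-\kappa)=o(K^{-3}),\qquad \alpha H(\theta_--\kappa)\to\infty.$$

For $\theta\le\theta_-$, Chernoff's inequality and a union bound show that every $\sigma$ makes more than $N$ errors on negative patterns, with high probability. The gain is then negative. For $\theta\ge\theta_-$, the gain is at most $g$ at stability $K-K^{-1/2}$ and load $\alpha f$.

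Conversely, take $\theta=\theta_+$ and optimize $\sigma$ on the positive patterns alone. The gain is at least $g-o(K^{-3})$, now at stability $K+K^{-1/2}$. Likewise, Jensen's inequality for the negative class gives $\alpha(f-\epsilon_k)\ge g_k-o(K^{-3})$.

The shifts $\pm K^{-1/2}$ change $K^{-2}$ by $o(K^{-3})$. Proposition 5 therefore gives both assertions. ∎

### 3.2. A spin glass of patterns

The link between large stability and the $\ell^1$ norm of a sum of patterns is familiar from the capacity asymptotics $2/(\pi K^2)$; see [18]. Here we need the fluctuations of this norm over subsets of the patterns.

Fix $y'>P(c)$ and put $d=2(1+2y'/K)/(\pi K^2)$. We ignore integer rounding. For a set $L$ of $dN$ patterns, define

$$X(L)=\sum_{i=1}^N\Big(\Big|d^{-1/2}\sum_{j\in L}A_{ji}\Big|-\sqrt{2/\pi}\Big).$$

If some $\sigma$ stores every pattern in $L$, summing the constraints gives

$$X(L)\ge N\big(K\sqrt d-\sqrt{2/\pi}\big)=N\sqrt d\,(y'+o(1)).\tag{10}$$

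The process $X$ is a sum of $N$ independent centred processes. Each has covariance $\chi(|L\cap L'|/dN)$, where $\chi(0)=0$ and $\chi'(u)=(2/\pi)\arcsin u$. Note that $\chi'(p(t))=t$.

Let $\tilde X$ be Gaussian with the same covariance as $X$. Replace the summands one at a time in $\eta^{-1}\log\sum_Le^{\eta X(L)}$, where $0<\eta\le1$. For one summand $Y$ and an independent probability average $\langle\cdot\rangle$ over $L$, Taylor's formula gives

$$\eta^{-1}\mathbb E\log\langle e^{\eta Y}\rangle=\tfrac\eta2\mathbb E\big[\langle Y^2\rangle-\langle Y\rangle^2\big]+O(\eta^2).$$

The remainder is uniform because the marginals of $Y$ are uniformly subgaussian. There are at most $2^{\alpha'N}$ sets, so the choice $\eta=\alpha'^{1/3}$ yields

$$|\mathbb E\max X-\mathbb E\max\tilde X|\le CN(\eta^2+\alpha'/\eta)=O(NK^{-4/3}).\tag{11}$$

Now apply Guerra's interpolation [19] to $\sqrt d\,\tilde X$. Use a cascade with a step function $\gamma$ and overlap $p(t)$ at level $t$. The comparison field is $\sum_{j\in L}z_j$, where each $z_j$ has covariance $t$ at level $t$. The remainder has the required sign because $\chi$ is convex, and it vanishes on the diagonal. The constraint $|L|=dN$ is removed by

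$$\sum_{j\in L}z_j\le\sum_j(z_j+a')_+-a'dN,\qquad a'=a-\tfrac12\int_0^1\gamma\,dt.$$

At zero temperature, using (C), the resulting bound is

$$\frac{\mathbb E\max\tilde X}{N\sqrt d}\le\frac{\alpha'}d\psi_1(a,\gamma)-a'-\frac12\int_0^1\gamma p\,dt=\mathcal P(a,\gamma)+o(1).$$

Choose $(a,\gamma)$ with $\mathcal P(a,\gamma)<y'$. By (11) and Gaussian concentration of $\max X$, no set satisfies (10) when $K$ is large, with probability tending to one. Hence $\limsup y\le P(c)$.

### 3.3. The replica functional at large stability

For any $\beta$ and $x$, put $w=\beta x$ and $\Omega(t)=\int_t^1w$. We first show that

$$\frac{\mathcal S(x)}\beta\ge\frac1\pi\int_0^1\frac{p'(t)}{\Omega(t)}\,dt.\tag{12}$$

Take a Brownian motion $\tilde B$ and the martingale $m_t=\mathbb E[\operatorname{sgn}\tilde B_1\mid\tilde B_{p(t)}]$. It satisfies $|m_1|=1$ and $\mathbb Em_t^2=t$, and its diffusion coefficient has mean $\sqrt{2p'(t)/\pi}$. In (C), use $v=xm$ and $\log2\cosh z\ge m_1z$. This gives

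$$\mathcal T_x[\log2\cosh;h]\ge\int_0^1\sqrt{2p'h'/\pi}\,dt+\frac12\int_0^1x(t)\,t\,dh.$$

The remaining terms of (2) equal $-\frac12\int x\,d(th)$. Therefore

$$\mathcal S(x)\ge\int_0^1\Big(\sqrt{2p'h'/\pi}-\frac{h'\Omega}{2\beta}\Big)dt.$$

Optimizing $h'$ pointwise, with truncation, proves (12). No splitting of atoms was used.

Now take any sequence $(\beta,x)$, indexed by $K\to\infty$, for which

$$\frac{\pi K^2}2\,\frac{\mathcal F(\beta,x)}\beta=1+\frac{2Y_K}K$$

with $Y_K$ bounded above. By (C), the pattern term of $\mathcal F/\beta$ is $\alpha'u(0,0)$, where

$$u(s,z)=\sup_v\mathbb E\Big[\mathbf 1\Big\{z+B_1-B_s+\int_s^1v\,dt\ge K\Big\}-\int_s^1\frac{v^2}{2w}\,dt\Big]\ge0.$$

It follows from (12) that $\int p'/\Omega=O(K^{-2})$. In particular, for fixed $s<1$, $\Omega(s)$ is at least a constant times $K^2$.

To bound $u$, put $s_1=1-K^{-1/2}$ and $K'=K+K^{-1/8}$, and use the control

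$$v_t=w(t)\Big[\frac{K'-z}{\Omega(s)}-\int_s^{t\wedge s_1}\frac{dB}{\Omega}\Big].$$

The endpoint is $K'+B_1-B_{s_1}$, which falls below $K$ with probability $H(K^{1/8})$. The expected cost is

$$\frac{(K'-z)^2}{2\Omega(s)}+\frac12\int_s^{s_1}\frac{dt}{\Omega(t)}.$$

The last integral is $O(K^{-3/2})$, since $p'\ge K^{-1/2}$ on $[0,s_1]$. Thus, for fixed $s<1$,

$$u(s,z)\ge\Big[1-\frac{(K-z)^2}{2\Omega(s)}\Big]_+-o(K^{-1})(1+|z|).\tag{13}$$

Define $\gamma_K=2w/K$ and $\ell=2\Omega(0)/K^2=1+2a_K/K$. Apply the inequality $\Omega(0)/\Omega\ge2-\Omega/\Omega(0)$ in (12), and integrate by parts. We obtain

$$1+\frac{2Y_K}K\ge c_Ku(0,0)+\frac1\ell+\frac1{\ell^2K}\int_0^1\gamma_K(1-p)\,dt.\tag{14}$$

By (13), $u(0,0)\ge(1-1/\ell)_+-o(K^{-1})$. Since $c>1$, inequality (14) forces both $a_K$ and $\int\gamma_K(1-p)$ to be bounded. The monotone functions $\gamma_K$ are therefore uniformly bounded on each $[0,s]$ with $s<1$. Along a subsequence, $a_K\to a$ and $\gamma_K\to\gamma$ almost everywhere, where $\gamma$ is nondecreasing and finite on $[0,1)$.

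Expanding (13) now gives

$$\frac K2u(s,z)\ge\Big(z+a-\frac12\int_0^s\gamma\,dt\Big)_+-o(1)(1+z^2).$$

On $[0,s]$, use the controls $v=\gamma_Kb$ with $0\le b\le1$. Their cost, multiplied by $K/2$, is $\frac12\int_0^s\gamma_Kb^2$. Hence (14) and Fatou's lemma imply

$$\liminf Y_K\ge c\,\psi_s(a,\gamma)-a+\frac12\int_0^1\gamma(1-p)\,dt.$$

Let $\gamma^s=\min(\gamma,\gamma(s))$. Because $b-\frac12\le\frac12b^2$, we have $\psi_1(a,\gamma^s)\le\psi_s(a,\gamma)+\sqrt{1-s}$. We conclude that

$$\liminf Y_K\ge\mathcal P(a,\gamma^s)-c\sqrt{1-s}\qquad\text{for every }s<1.\tag{15}$$

By (A), $g=\inf_{\beta,x}\mathcal F/\beta$. Applying (15) to near-minimizers gives $\liminf y\ge P(c)$.

If each $x$ has at most $k$ atoms, then $\gamma$ takes at most $k+1$ values, all finite. In that case $\gamma^s=\gamma$ for $s$ close to 1. So either $\liminf y_k=\infty$, or $\liminf y_k\ge\mathcal P(a,\gamma)$ for some $a$ and some bounded step function $\gamma$.

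### 3.4. No finite number of steps is optimal

It remains to show that $\mathcal P(a,\gamma)>P(c)$ for every bounded step function $\gamma$. This is the phenomenon proved for mixed $p$-spin models by Auffinger, Chen and Zeng [20]. Our covariance is singular at 1, so we give a direct argument.

We have $\psi_1(a,\gamma)=\Psi(0,a)$, where

$$\partial_t\Psi+\tfrac12\big[\Psi''-\gamma\Psi'(1-\Psi')\big]=0,\qquad\Psi(1,z)=z_+.$$

Let $dX_t=\gamma(\Psi'-\frac12)\,dt+dB_t$ with $X_0=a$, and put $b_t=\Psi'(t,X_t)$. Linearizing the equation shows that the derivative of $\mathcal P$ in the admissible direction $\mathbf 1_{[s,1)}$ is

$$\frac12\int_s^1\big[1-p(t)-c\,\mathbb E\,b_t(1-b_t)\big]dt.\tag{16}$$

On the last step, where $\gamma$ equals a constant $m$,

$$\Psi(t,z)=m^{-1}\log\mathbb E\exp\big[m\big(z-\tfrac m2(1-t)+B_{1-t}\big)_+\big],$$

with a plain expectation if $m=0$. Hence $\Psi'$ is bounded away from 0 and 1 on $|z|\le\sqrt{1-t}$.

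The law of $X_t$ arises from finitely many Gaussian steps, each tilted by the exponential of a uniformly Lipschitz function. Its density is therefore bounded below near zero as $t\to1$. It follows that $\mathbb E\,b_t(1-b_t)\ge c'\sqrt{1-t}$ for some $c'>0$.

On the other hand, $1-p(t)=O((1-t)^2)$. Thus (16) is negative for $s$ close to 1. This completes the proof of proposition 5. ∎

## 4. Exactness of the one-step solution

Sections 4.1–4.3 prove theorem 2. We condition on Bolthausen's iteration [21], as in [8, 9], but replace the second moment calculation by the entropy of a planted model. The transfer from a planted model follows an idea used in [22]. Lemma 6 is a variant, with side information, of a bound in [23], and we prove it by a Hamilton–Jacobi comparison in the manner of [24].

### 4.1. Necessity of the criterion

In (2), take two levels with masses $1-\delta$ and $\delta$, where $\delta$ is small and rational, and with fields $r$ and $r+t$. Choose the overlaps that make these fields stationary. They satisfy

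$$q_1=q+O(\delta),\qquad q_2=q+\Delta\lambda+O(\delta),\qquad\lambda=1-2I'(t)/\Delta.$$

As $t$ varies, $\lambda$ covers $[0,1)$.

The derivative of $m^{-1}\log\mathbb Ee^{mU}$ at $m=1$ is the relative entropy of the tilted law. Averaged over the first level, this is $t/2-I(t)$ in the weight recursion and $\Phi(\lambda)+\lambda\mathbb E\mu^2/2$ in the pattern recursion. The change in $q_1$ cancels by the saddlepoint equation. By (B),

$$\begin{aligned}\mathcal F-\mathrm{RS}&=\delta\Big[I(t)-\frac t2+\frac{tq+(r+t)\Delta\lambda}2-\alpha\Phi(\lambda)-\frac{r\Delta\lambda}2\Big]+o(\delta)\\&=\delta\,[J(\lambda)-\alpha\Phi(\lambda)]+o(\delta).\end{aligned}$$

If (8) fails, it fails at some $\lambda<1$, and (A) gives $F(\beta)<\mathrm{RS}$. When $s=0$, the minimal energy per weight is then at least $-F(\beta)/\beta>e$.

### 4.2. The planted model

Let $m\in(-1,1)^N$ have an empirical distribution converging to the law of $\tanh(\sqrt rZ)$. Let $\pi$ be the product measure on $\{\pm1\}^N$ with mean $m$, and write $\eta=\sigma-m$ and $\hat\eta=\eta/|\eta|$. Let $\varrho_\omega$ be the density, relative to $\mathcal N$, of $\xi-\mu$ under $\nu_\omega$. Since the cost is bounded, $|\log\varrho_\omega(z)|\le C(1+|z|)$.

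Draw independent types $\omega_j$ and a vector $\sigma^*\sim\pi$. Under the *planted law*, the vectors $G_j\in\mathbb R^N$ are conditionally independent, with densities $\varrho_{\omega_j}(G_j\cdot\hat\eta^*)$ relative to the standard Gaussian law. Their joint likelihood ratio is

$$\Lambda=\sum_\sigma\pi(\sigma)\prod_{j\le M}\varrho_{\omega_j}(G_j\cdot\hat\eta).$$

**Lemma 6.** *If (8) holds, then $\mathbb E_{\rm pl}\log\Lambda=o(N)$.*

*Proof.* Reveal only the first $n$ vectors, together with $Y_t=t\eta^*+B_t\in\mathbb R^N$. Let $\Lambda_{n,t}$ be the likelihood ratio, which now contains the factor $\exp(\eta\cdot Y_t-t|\eta|^2/2)$ inside the sum. Let $\langle\cdot\rangle$ be the posterior average, and put

$$K_N(n,t)=N^{-1}\mathbb E_{\rm pl}\log\Lambda_{n,t},\qquad Q_t=|\langle\eta\rangle|^2/N.$$

With $\tilde B$ the innovation process, the filtering equations are

$$d\langle\eta\rangle=\operatorname{Cov}_t\,d\tilde B,\qquad d\log\Lambda_{n,t}=\langle\eta\rangle\cdot d\tilde B+\tfrac N2Q_t\,dt.\tag{17}$$

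Thus $K_N$ is convex in $t$, with slope $\mathbb EQ_t/2\le\Delta/2+o(1)$.

*Concentration of the likelihood.* Fix $T$. The following estimates are uniform in $n\le M$ and $t\le T$. Deleting one vector changes $\log\Lambda_{n,t}$ by a variable with bounded second moment, by Jensen's inequality and the bound on $\log\varrho$. Given $\sigma^*$, the Efron–Stein and Gaussian Poincaré inequalities therefore give variance $O(N)$.

Changing $\delta N$ coordinates of $\sigma^*$ changes the conditional mean by $No_\delta(1)$, as long as $|\eta^*|^2\ge\Delta N/2$. Indeed, $Y_t$ contributes $O(T\delta N)$, and changing the planted direction in one vector contributes at most $C\|\varrho(G\cdot\hat\eta)-\varrho(G\cdot\hat\eta')\|_2$. Two sets of nonvanishing $\pi$-measure are at Hamming distance $o(N)$. Hence $N^{-1}\log\Lambda_{n,t}$ concentrates.

*Concentration of the overlap.* By (17), the integral of $Q_t$ over any fixed interval concentrates. For $t'>t$, the martingale property gives

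$$\mathbb E|Q_{t'}-Q_t|\le4(\mathbb EQ_{t'}-\mathbb EQ_t)^{1/2}.$$

Since $\mathbb EQ_t$ is monotone and bounded, $Q_t$ concentrates on average over $t$. Equation (17) also gives $\int\mathbb E\|\operatorname{Cov}_t\|_F^2\,dt\le N$. For two posterior samples we obtain

$$\sup_n\int_0^T\mathbb E\big\langle(\eta^1\cdot\eta^2/N-2\partial_tK_N)^2\big\rangle\,dt\longrightarrow0.\tag{18}$$

*Adding a pattern.* For a fresh standard Gaussian vector $G$ and a fresh type,

$$N[K_N(n+1,t)-K_N(n,t)]=\mathbb E\big[\langle\varrho(G\cdot\hat\eta)\rangle\log\langle\varrho(G\cdot\hat\eta)\rangle\big].\tag{19}$$

This lies between 0 and $\Phi(1)$. If the overlap in (18) tends to $\Delta\lambda$, then (19) tends to $\Phi(\lambda)$. To see this, truncate $\varrho$ and compute the moments of $\langle\varrho\rangle$. They depend continuously on the replica overlaps, and converge to the moments of $\mathbb E_{Z'}\varrho(\sqrt\lambda Z+\sqrt{1-\lambda}Z')$. The truncation can be removed in $L^2$.

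*Comparison.* Along a subsequence, $K_N(\lfloor aN\rfloor,t)$ converges locally uniformly to a Lipschitz function $K(a,t)$, convex in $t$. Its initial value is $k(t)=\Delta t/2-I(t)$. For $a<\alpha$ and $\delta>0$, put $\vartheta=1-a/\alpha$ and

$$\Gamma(a)=\max_{t\ge0}\{K(a,t)-\vartheta k(t/\vartheta)-\delta t\}.$$

The maximum is attained, $\Gamma$ is Lipschitz, and $\Gamma(0)=0$.

At a maximizer, set $\lambda=2k'(t/\vartheta)/\Delta$. The right slope of $K$ there is at most $\Delta\lambda/2+\delta$. By convexity, its slopes in a neighbourhood of $(a,t)$ are at most $\Delta\lambda/2+2\delta$. Equations (18), (19) and (8) therefore give, for $a'$ slightly below $a$,

$$K(a,t)-K(a',t)\le\frac{a-a'}\alpha\,J\big(\min(1,\lambda+4\delta/\Delta)\big).$$

Here we first average over a short interval of $t$ and then shrink that interval.

The $a$-derivative of $\vartheta k(t/\vartheta)$ is $J(\lambda)/\alpha$. So the upper left derivative of $\Gamma$ is at most $\alpha^{-1}$ times the modulus of continuity of $J$ at $4\delta/\Delta$. Letting $\delta\to0$ gives $K(a,0)\le0$, and letting $a\to\alpha$ finishes the proof. ∎

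### 4.3. Sufficiency of the criterion

Put $\phi(h,\zeta)=\mu/\sqrt\Delta$. Its derivative in $h$ is $\phi'=(\operatorname{Var}\nu_\omega-1)/\Delta$, and both functions are bounded. Comparison with a Gaussian of the same variance, and expansion of $I$ at zero, give

$$\Phi(\lambda)\ge\tfrac14\lambda^2\Delta^2\,\mathbb E\phi'^2+o(\lambda^2),\qquad J(\lambda)=\frac{\lambda^2\Delta^2}{4\mathbb E\operatorname{sech}^4(\sqrt rZ)}+o(\lambda^2).$$

Thus (8) implies the local stability condition

$$\alpha\,\mathbb E\phi'^2\;\mathbb E\operatorname{sech}^4(\sqrt rZ)\le1.\tag{20}$$

Suppose $q>0$. Starting from $m^0=\sqrt q\,\mathbf 1$ and $n^{-1}=0$, iterate

$$h^l=Am^l-\Big(1-\frac{|m^l|^2}N\Big)n^{l-1},\qquad n^l=\phi(h^l,\zeta),$$

$$m^{l+1}=\tanh\Big(A^{\mathsf T}n^l-\frac{m^l}N\sum_j\phi'(h^l_j,\zeta^j)\Big).$$

We use state evolution [21]. For fixed $l\ge1$, the empirical laws of $m^l$ and $(h^l,\zeta)$ converge to those of $\tanh(\sqrt rZ)$ and $\omega$. The limiting fields are jointly Gaussian. The overlap of successive iterates evolves by the composition of the Gaussian covariance maps of $\sqrt\alpha\,\phi$ and $\tanh$.

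This composition has nonnegative power-series coefficients, is not the identity, and fixes $q$. Its slope at $q$ is the left side of (20). It therefore has no fixed point in $[0,q)$, and the successive overlaps increase to $q$. With $m=m^l$, this gives

$$Am=h^l+\sqrt\Delta\,\mu(h^l,\zeta)+\text{a vector of norm }o_l(1)\sqrt N.\tag{21}$$

Conditionally on the labels and the iterates, $A$ has the law of $A_0+P_1^\perp A'P_2^\perp$. Here $A'$ is an independent copy of $A$, and $P_1,P_2$ are known projections of rank at most $l+1$, with $P_2m=m$. The matrix $A_0$ is known and has rank $O(l)$; its norm is $O(1)$ with high probability. If $q=0$, take $m=0$ and $A=A'$ instead.

Draw independent types and permute them to match $(h^l_j,\zeta^j)$, up to a vanishing average error. Give the rows of $\sqrt NA'$ the planted law. The entries of $\eta^*$ are independent and centred. Given $\eta^*$, so are the entries of $A'\eta^*$. Consequently $A_0\eta^*$, $P_2\eta^*$ and $P_1A'\eta^*$ have norms bounded in probability, as does $A'$.

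By (21), the vector $A\sigma^*$ is then within $o_l(1)\sqrt N$ of $(h_j+\sqrt\Delta\,\xi_j)_j$, where the $\xi_j\sim\nu_{\omega_j}$ are independent. Fix $\delta>0$ and take $l$ large. With planted probability tending to one, $\sigma=\sigma^*$ satisfies

$$E(\sigma)\le N(e+\delta),\qquad \pi(\sigma)\prod_j\varrho_{\omega_j}(G_j\cdot\hat\eta)\le e^{-N(s-\delta)}.\tag{22}$$

The second inequality follows from the law of large numbers and (7).

Let $\Lambda'$ be the sum defining $\Lambda$, restricted to configurations satisfying (22). The planted probability that $\sigma^*$ satisfies (22) while $\Lambda'\le\frac12$ equals $\mathbb E[\Lambda';\Lambda'\le\frac12]\le\frac12$. Hence $\Lambda'>\frac12$ with planted probability at least $\frac13$ for large $N$.

By lemma 6 and the relative entropy inequality, this event has probability at least $e^{-o(N)}$ under the original law. On it, at least $\frac12e^{N(s-\delta)}$ configurations have energy at most $N(e+\delta)$. Exponential concentration now yields

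$$F(\beta')\ge s-\beta'e\qquad\text{for every }\beta'>0.$$

Taking $\beta'=\beta$ and using (A) gives $F(\beta)=\mathrm{RS}$. If $s=0$, letting $\beta'\to\infty$ bounds the minimal energy per weight above by $e$, while $-F(\beta)/\beta=e$ bounds it below. Theorem 2 is proved. ∎

For the cost (1), any zero-entropy saddlepoint satisfying (8) gives $\epsilon(\theta)=\epsilon_1(\theta)$, because $e/\alpha\le\epsilon_1(\theta)\le\epsilon(\theta)$. Uniqueness of the saddlepoint is not needed.

### 4.4. Large load and small threshold

For the cost (1), put

$$b=\tanh(\beta/2),\qquad u(z)=1-2H(z),\qquad z=(h-\kappa-\zeta\theta)/\sqrt\Delta.$$

Then $\mu=2b\varphi(z)/[1+bu(z)]$. Let $\rho=\sqrt{1-\lambda}$ and

$$C(\rho)=\alpha\,\mathbb E\big[\mu(z)\,\mu(\rho z+\sqrt{1-\rho^2}Z')\big].$$

We will use the identity

$$\alpha\Phi'(\lambda)=\tfrac12\big[C(\rho)/\rho-C(1)\big].\tag{23}$$

To derive it, consider the likelihood martingale $R_\lambda=[1+bu((z+B_\lambda)/\rho)]/[1+bu(z)]$. Itô's formula shows that the derivative of $\mathbb ER_\lambda\log R_\lambda$ is half the tilted second moment of the drift $\mu((z+B_\lambda)/\rho)/\rho$. Reversibility of the Ornstein–Uhlenbeck kernel turns this moment into $C(\rho)/(\alpha\rho)$. Centring subtracts $\mathbb E\mu^2/2$. The drift is a martingale under the tilted law, so $\Phi$ is also convex.

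*The saddlepoint.* Put $\beta=2v/\sqrt\alpha$. Expanding (3) gives

$$\frac{\mathrm{RS}/\beta+\alpha/2}{\sqrt\alpha}=\frac{S(q)}{2v}+\frac v4\big(1-\mathbb Eu(z)^2\big)+\frac{\sqrt\alpha}2\mathbb Eu(z)+O(\alpha^{-1/2}).\tag{24}$$

The remainder is smooth in all parameters, including $\alpha^{-1/2}$ at zero, and $\mathbb Eu(z)$ does not depend on $(q,v)$. At $\kappa=\theta=0$ we have $1-\mathbb Eu^2=(2/\pi)\arccos q$. Minimizing the limit over $v$ leaves $\sqrt{S(q)\arccos(q)/\pi}$.

This function decreases at $q=0$. It diverges as $q\to1$, since $\log2\cosh y\ge|y|$ in (2) gives $S\ge1/(\pi\Delta)$. Put $L=(\sqrt{1-q^2}\arccos q)^{-1}$. At a critical point $r/(2S)=L$, and

$$\big[\log(S\arccos q)\big]''=L\Big[\frac{r'}r-2L-\frac q{1-q^2}\Big].$$

The product $\sqrt r\,\Delta=\int\operatorname{sech}^2(y)\varphi(y/\sqrt r)\,dy$ increases with $r$, so $r'/r\ge2/\Delta$. Also $L\le1/(1-q^2)$. The second derivative is therefore positive at every critical point, and $q_*$ is unique and nondegenerate.

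For small $\kappa,|\theta|$ and large $\alpha$, the implicit function theorem now gives a nearby stationary point of (24), uniformly in $f$. Stationarity in $v$ means zero entropy, so $\alpha\Phi(1)=I_\infty$ there. It remains to verify (8).

*The weight side.* With $y=\sqrt rZ$,

$$2I'(t)=e^{-t/2}\,\mathbb E[\operatorname{sech}y\,\operatorname{sech}(y+B_t)].$$

Both $\operatorname{sech}$ and its product with a centred Gaussian density have positive Fourier transforms. Hence $I(t)=I_\infty(1-\mathbb Ee^{-tX/2})$ for some random variable $X\ge1$. Differentiating at zero gives $\mathbb EX=\Delta/I_\infty$ and

$$\mathbb E(X-1)^2=1-2(\Delta-\mathbb E\operatorname{sech}^4y)/I_\infty<1.$$

Fix $W<1$ that bounds this quantity for $q$ near $q_*$. Tilting by $e^{-aX}$, with $a\ge0$, can only decrease $\mathbb E(X-1)^2$. The tilted variance is therefore at most $W$ times the squared tilted mean. Integrating this differential inequality twice gives

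$$\mathbb Ee^{-aX}\le(1+Wa\,\mathbb EX)^{-1/W}.$$

Substitution in the definition of $J$ yields, with $\nu=W/(1+W)<\frac12$,

$$J(\lambda)/I_\infty\ge1-\rho^2-\rho^2(\rho^{-2\nu}-1)/\nu.$$

The right side is strictly decreasing in $\nu$ for $0<\rho<1$, and equals $x:=(1-\rho)^2$ at $\nu=\frac12$. It is asymptotic to $(1-\nu)\lambda^2/2$ as $\lambda\to0$, and is $1-o(\rho)$ as $\rho\to0$. Consequently, for some $c'>0$,

$$J(\lambda)\ge I_\infty x+c'x(1-x).\tag{25}$$

*The pattern side.* Put $Q=[C(\rho)-\rho C(1)]/(1-\rho)$, regarded as a function of $x$. Equation (23) becomes $\alpha\Phi(\lambda)=\frac12\int_0^xQ$.

As $\alpha\to\infty$ and $\kappa,\theta\to0$, $\sqrt\alpha\,\mu$ converges to $2v\varphi$ uniformly, together with two derivatives. So $C$ converges in $C^1[0,1]$ to a positive multiple of $(2-\Delta\rho^2)^{-1/2}$, which is convex. Hence $Q$ converges uniformly to a nondecreasing function of $x$, and

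$$\alpha\Phi(\lambda)\le x\,\alpha\Phi(1)+o(1)\,x(1-x).$$

Together with (25), this proves (8) and theorem 3(a). ∎

### 4.5. Large load and optimal threshold

If $\kappa=0$ and $f=\frac12$, then (3) depends on $\theta$ only through $\frac12\mathbb E\log(1-b^2u(z)^2)$. This is largest at $\theta=0$, so part (a) and (4) apply.

Assume now that $(\kappa,f)\ne(0,\frac12)$. We may take $\theta\ge0$, since $f\le\frac12$ implies $\epsilon_1(-\theta)\ge\epsilon_1(\theta)$. Put

$$t_0=\sqrt{2\log\alpha},\qquad A_+=\alpha fH(\theta+\kappa),\qquad A_-=\alpha(1-f)H(\theta-\kappa).$$

The one-step gain $\alpha(f-\epsilon_1(\theta))$ is the infimum of $\mathcal G=\alpha f+\mathrm{RS}/\beta$. We have

$$\mathcal G(0,\beta)\le\mathcal G_0(\beta):=\frac{\log2+A_+(e^\beta-1)-A_-(1-e^{-\beta})}\beta.\tag{26}$$

We first prove exactness in the window $|\theta-\kappa-t_0|\le1$, where $A_\pm=e^{O(\theta)}$.

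*The saddlepoint.* Restrict to $q\le\theta^{-2}$ and $\beta\le\theta^{5/4}$. We have

$$b\varphi\le\mu\le2be^\beta\varphi,\qquad\mu\le\mathrm{const}\cdot b(1+|z|),\qquad\mu'=-\mu(z+\mu).$$

In particular, $\sup\mu=O(b\theta)$. Write $q'=q+\Delta\lambda$. For a fixed label, Gaussian integration gives

$$\frac1\rho\,\mathbb E\big[\varphi(z)\varphi(\rho z+\sqrt\lambda Z')\big]=\frac{\Delta\,e^{-(\kappa+\zeta\theta)^2/(1+q')}}{2\pi\sqrt{1-q'^2}}.$$

Therefore

$$C(\rho)\le\exp\Big[-\frac{\theta^2(1-q')}{2(1+q')}+O(\theta^{5/4})\Big].\tag{27}$$

The same bound holds for $|C'(\rho)|$ when $\lambda\le\frac12$, because derivatives of $\mu$ introduce only polynomial factors.

Since $2\partial_q\mathrm{RS}=r-C(1)/\Delta$ and $r\ge q$, the minimum of $\mathcal G$ over the restricted range has $0<q<\theta^{-2}$. As $\beta\to0$, $\mathcal G$ diverges. At $\beta=\theta^{5/4}$ it is at least $c'A_+e^\beta/\beta-A_-$, which exceeds $\mathcal G_0(1)$. So the minimizer is an interior saddlepoint with zero entropy.

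*The criterion.* From $|I''|\le\frac12$ and $I'(t)\le\frac12e^{-t/2}$ we obtain

$$J(\lambda)\ge\Delta^2\lambda^2/4,\qquad I_\infty-J(1-\delta)=O\big(\delta\log(1/\delta)\big).\tag{28}$$

Write $\lambda=1-\delta$ and consider three ranges.

1. If $\delta\ge\theta^{-1/2}$, then (23), (27) and the derivative bound give $\alpha\Phi(\lambda)=o(1)\lambda^2$.

2. If $\theta^{-4}\le\delta\le\theta^{-1/2}$, convexity of $\Phi$ and the first range give $I_\infty-\alpha\Phi(\lambda)\ge\frac12I_\infty\theta^{1/2}\delta$.

3. Suppose $\delta<\theta^{-4}$. Since $I_\infty\le\int_0^1C\le\alpha\,\mathbb E\mu\,\sup\mu$, we have $\alpha b\,\mathbb E\mu\ge c'/\theta$. The contribution of $|z|>2\theta$ to this expectation is negligible. Using $\mu\ge b\varphi$ in the second factor of $C$ gives $C(\rho)\ge c''/\theta$ for $\rho\le\theta^{-2}$. By (23), $I_\infty-\alpha\Phi(\lambda)$ is at least a constant times $\sqrt\delta/\theta\ge\delta^{3/4}$.

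In each range, (28) implies (8) for large $\alpha$. Thus $\epsilon(\theta)=\epsilon_1(\theta)$ throughout the window.

*The optimal threshold.* Put $\beta_*=\log(A_-/A_+)$. Throughout the window, $\beta_*$ is asymptotic to the denominator in (9), and (26) bounds the gain by $\mathcal G_0(\beta_*)=\log2/\beta_*$.

By continuity, some threshold in the window satisfies $\beta_*(A_--A_+)=\log2$. There $\beta_*$ is stationary for $\mathcal G_0$, which is convex in $1/\beta$, and so minimizes it. On the restricted range, (27) and expansion of the logarithms show that $\mathcal G\ge\mathcal G_0-o(1/\theta)$. This threshold therefore achieves the gain (9).

It remains to exclude thresholds outside the window. Above it, the choice $\beta=(2\kappa+\frac12)t_0$ in (26) gives a smaller gain. Below it, $A_-\to\infty$ uniformly, while $A_+/A_-\le e^{-\beta_0}$ for a fixed $\beta_0>0$. The choice $\beta=\beta_0/2$ then gives a negative gain. Together with (4), this proves theorem 3(b). ∎

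### 4.6. The phase transition

Let $f=\frac12$, $\tau=\kappa\sqrt\alpha$ and $y=e^{-\theta^2/2}$, and put

$$g_\kappa(y,\tau)=\sqrt\alpha\,\big[\tfrac12-\epsilon_1(\theta)\big],\qquad A_q(y)=\int_q^1\frac{y^{2/(1+t)}}{\sqrt{1-t^2}}\,dt.$$

For fixed $(q,v)$ and $\tau$ near $\tau_p$, expression (24) converges as $\kappa\to0$, uniformly in $\theta$, to

$$\frac{S(q)}{2v}+\frac{vA_q(y)}{2\pi}-\frac{\tau y}{\sqrt{2\pi}}.$$

Its infimum over $(q,v)$ is

$$g_0(y,\tau)=\mathcal E(y)-\frac{\tau y}{\sqrt{2\pi}},\qquad\mathcal E(y)=\inf_q\sqrt{S(q)A_q(y)/\pi}.$$

Each $\sqrt{A_q}$ has negative second derivative. Indeed, $A_q$ is a mixture of powers $y^n$ with $1<n<2$, and any average over these exponents satisfies

$$2\langle n(n-1)\rangle<4(\langle n\rangle-1)\le\langle n\rangle^2.$$

Hence $\mathcal E$ is concave. By nondegeneracy of $q_*$, it is smooth near $y=1$, with $\mathcal E''(1)<0$. Since $A_q'(1)=2\sqrt{(1-q)/(1+q)}$, we have $\sqrt{2\pi}\,\mathcal E'(1)=\tau_p$. Thus $g_0(\cdot,\tau_p)$ has its unique maximum on $[0,1]$ at $y=1$, and this maximum is positive.

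By section 4.4, $g_\kappa$ is smooth in $(\theta,\tau,\kappa)$ near $(0,\tau_p,0)$. It is even in $\theta$, and hence smooth in $y$. Outside a small neighbourhood of $y=1$, finitely many trial pairs $(q,v)$ bound $g_\kappa$ strictly below its value at $y=1$. This holds for small $\kappa$ and $\tau$ near $\tau_p$. All maximizers therefore lie in the region where theorem 3(a) applies.

In that neighbourhood, $\partial_y^2g_\kappa<0$ and $\partial_y\partial_\tau g_\kappa<0$. The equation $\partial_yg_\kappa(1,\tau)=0$ has a simple root $\tau_p(\kappa)$, which tends to $\tau_p$. The unique maximizer is $y_*=1$ for $\tau\le\tau_p(\kappa)$. Above the root, the implicit function theorem gives $1-y_*\sim\mathrm{const}\cdot(\tau-\tau_p(\kappa))$, with a positive constant.

Since $\theta_*^2=-2\log y_*$, the exponent is $\frac12$. The uniform lower bounds preceding (4) exclude every other threshold in the original model. This proves theorem 4. ∎

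Numerically $\tau_p^2\approx0.53$, in agreement with the value $\alpha_p(0.1)=53.021$ computed in [5].

## 5. Summary and conclusions

The frozen one-step solution does not describe the Ising perceptron with threshold in general. For strongly biased outputs, the choice of which rare patterns to store is a spin glass whose Parisi functional has no finite-step minimizer. The perceptron inherits an unbounded number of RSB steps from it, even at zero stability. By proposition 5, the same happens without a threshold when the stability is large. Strong output bias is what the later units of a constructive algorithm encounter, so exactness of the one-step solution cannot be assumed in those calculations.

The large-load predictions of [5] for the Ising perceptron with threshold are correct, and so is the second-order transition at small stability. At zero stability and zero threshold, the exact saddlepoint has an overlap tending to $q_*>0$. A nonvanishing overlap at infinite load is therefore no evidence against the one-step solution. At other parameter values, theorem 2 reduces the exactness of a zero-entropy saddlepoint to the scalar inequality (8).

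We have shown that the number of steps diverges as $f\to0$. We have not shown that it is infinite at any fixed $f$, and our estimates do not locate the bias at which the one-step solution first fails.
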